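# Estimating a Hidden Principal Component Under Information Diffusion: Minimax Exponents for Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-one matrix $\theta\mathbf u\mathbf u^T$ is perturbed by a $d\times d$ GOE matrix, and we observe $n$ white Gaussian signals filtered by a fixed polynomial $f$ of the sum. Without a sign condition on $\theta$, the filter can fold the informative eigenvalue into the bulk of the covariance spectrum. We determine what can still be learned in this case, assuming that $f$ and $f'$ do not vanish on the noise spectrum and that $\theta$ is unknown in a fixed supercritical interval. For $n=d^{1+\tau}$ with $0<\tau\le1$, we find the exact polynomial order of the share of $\mathbf u$ that an estimated subspace of dimension $d^\kappa$ can capture. The minimax squared correlation of a single vector with $\mathbf u$ is $d^{-1+o(1)}(n/d)^{\sqrt2-1/2}$. The captured share tends to zero if $\kappa<1-\tau/2$. If $1-\tau/2<\kappa<1$, it reaches the value available when the perturbed matrix is observed directly. Beyond $n=d^2$ the exponents no longer improve. The lower bounds hold when $f$ is known, and a polynomial-time estimator matches them in the exponent without knowing $f$.

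## 1 Introduction

We work with the perturbation model

$$\mathbf A=\mathbf L_0+\mathbf S_0,\qquad \mathbf L_0=\theta\mathbf u\mathbf u^T\in\mathbb R^{d\times d},\tag{1.1}$$

where $\mathbf u$ is a unit vector and $\mathbf S_0$ is symmetric Gaussian noise. The task is to estimate $\mathbf u$ from

$$\mathbf y_j=f(\mathbf A)\mathbf x_j,\qquad j=1,\dots,n,\tag{1.2}$$

where $f$ is a polynomial and the unobserved inputs $\mathbf x_j$ are independent $\mathcal N(0,\mathbf I_d)$ vectors.

Zhou, Li and Zhou (2021) studied (1.2) as a model of information diffusion on a network. They bounded the error of the leading sample eigenvectors when $\mathbf L_0$ is positive semidefinite (PSD). In their Remark 1 and Section 2.3 they argue that the PSD assumption is necessary, because a filter with nonnegative coefficients can send a negative eigenvalue of $\mathbf L_0$ to $f(0)$. They leave that case aside. We ask how far subspace estimation can be pushed in it.

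When the informative eigenvalue lands among the noise eigenvalues, the covariance has no outlier. Its eigenvectors give no hint either, since $\mathbf u$ has no structure. One trace of the signal remains: the noise eigenvalues repel one another, and the folded eigenvalue takes no part in this repulsion. We show that this trace survives sampling as soon as $n/d$ grows polynomially, and we compute its value for estimating $\mathbf u$.

Several lines of work are related. Blind community detection usually assumes a low-pass filter, which keeps the signal at the top of the spectrum (Wai et al., 2019). Roddenberry and Segarra (2020) drop this assumption and recognize the Perron vector by its positivity, which has no analogue here. Nadakuditi (2013) shows that middle components can be informative when the noise spectrum has gaps, whereas our eigenvalue lies inside the bulk. The closest idea is Dyson's $F$-statistic, a logarithmic sum over neighbouring levels that flags spurious levels in nuclear spectra (Liou, Camarda and Rahn, 1972; Mehta, 2004). Our score is a smoothed and detrended version of it. Its fluctuations are those of the log-characteristic polynomial, whose log-correlated structure and maximum were established by Bourgade, Mody and Pain (2022) and Bourgade, Lopatto and Zeitouni (2025). Those works concern exactly observed eigenvalues. We know of no earlier rate, upper or lower, for estimating a hidden eigenvector from samples.

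Our **contribution** is a matching pair of bounds for all polynomial subspace dimensions and sample sizes, under Assumptions 1 and 2 below. Section 3 constructs the score. Section 4 turns it into an estimator and bounds its performance. Section 5 proves that no estimator achieves a better exponent. The main new step concerns $d\ll n\ll d^2$. There we open a gap around the hidden eigenvalue by moving about $d^2/n$ of its neighbours half a spacing each, a change that $n$ samples cannot detect. All proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Notations

Limits are taken as $d\to\infty$. Constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on fixed parameters but not on $d$. A quantity is *negligible* if it is $O(d^{-q})$ for every $q$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We put

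$$L=\exp\{(\log d)^{1/4}\},\qquad D=(\log d)^{4/5},$$

and write $a\preceq a'$ if $a\le e^{CD}a'$ plus a negligible term. Note that $L\le e^{D}=d^{o(1)}$. The semicircle density on $[-2,2]$ is $\rho$, and $m(z)=\int\rho(x)(x-z)^{-1}dx$. The letter $J$ denotes an arbitrary fixed compact subinterval of $(-2,2)$.

### 2.2 Matrix Perturbation Model

**Assumption 1.** $\mathbf S_0$ is a GOE matrix, with density proportional to $\exp(-d\operatorname{tr}\mathbf S_0^2/4)$. The parameter $\theta$ lies in a fixed compact interval $\Theta$ of positive length that is disjoint from $[-1,1]$.

Then $\mathbf A$ has one outlier $\lambda_0$ near $\bar\theta=\theta+1/\theta$, and its eigenvector $\mathbf u_0$ satisfies $\langle\mathbf u,\mathbf u_0\rangle^2\to1-\theta^{-2}$ (Benaych-Georges and Nadakuditi, 2011). We compare the other eigenvalues $\lambda=(\lambda_1,\dots,\lambda_{d-1})$ with the probability density

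$$\mu(\lambda)\propto\prod_{i<j}|\lambda_i-\lambda_j|\prod_i e^{-d\lambda_i^2/4}.$$

Define

$$s(z)=\frac1d\sum_{i\ge1}\frac1{\lambda_i-z},\qquad X(z)=\sum_{i\ge1}\log|\lambda_i-z|-d\int\log|x-z|\rho(x)dx,$$

and $H(z)=X(z)-X(\operatorname{Re}z+\mathrm i)$. Let $\mathcal R_j$ be the set of $\lambda$ such that

$$\sup_x\Big|\#\{i\ge1:\lambda_i\le x\}-d\int_{-\infty}^x\rho\Big|\le jL,\qquad \max_{i\ge1}|\lambda_i|\le2+j/L .$$

We use three known facts. Our normalization differs from those of the cited papers by a factor $1+O(1/d)$, which does not affect them.

**Proposition 2.1.** Let $\lambda\sim\mu$.

(a) (Erdős, Yau and Yin, 2012, Theorem 2.2.) W.o.p. $\lambda\in\mathcal R_1$.

(b) (Bourgade, Mody and Pain, 2022, Theorem 1.1 and Remark 1.3.) For $q\ge1$, $\operatorname{Re}z\in J$ and $0<\operatorname{Im}z\le c$, we have $\|s(z)-m(z)\|_{L^q}\le C\sqrt q/(d\operatorname{Im}z)$.

(c) (Johansson, 1998; Anderson, Guionnet and Zeitouni, 2010, Section 2.3.) For smooth $\phi$ supported in $[-3,3]$, the variable $\sum_i\phi(\lambda_i)-d\int\phi\rho$ has sub-Gaussian norm $O(1)$. The bound is uniform over families of $\phi$ with uniformly bounded derivatives of each order.

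### 2.3 Polynomials That Hide the Signal

Write $g=f^2$, so that the samples have covariance $\boldsymbol\Sigma=g(\mathbf A)$.

**Assumption 2 (Hidden component).** The real polynomial $f$ is fixed, $ff'$ has no zero in $[-2,2]$, and $g(\bar\theta)\in g((-2,2))$ for every $\theta\in\Theta$.

**Example 1.** For $\beta\ge10$, take $f(x)=3+x+x^2/\beta$ and $\Theta=[-\beta-1,-\beta+1]$. Assumption 2 holds because $f(\bar\theta)=f(-\beta-\bar\theta)$. This is the example of Zhou, Li and Zhou (2021) with an intercept added, and it belongs to their class $\mathcal F(2,3,\beta)$. The signal may exceed both the noise and the intercept by an arbitrarily large constant factor.

Replacing $(\mathbf A,f)$ by $(-\mathbf A,f(-\,\cdot))$ if necessary, we assume $g'>0$ on $[-2,2]$. Then $g$ has an analytic inverse $w$ on a complex neighbourhood of $g([-2,2])$. We call $E=w(g(\lambda_0))$ the *hidden location*. W.o.p. it lies in a fixed compact subinterval of $(-2,2)$, and $\boldsymbol\Sigma$ has eigenvalues $g(E),g(\lambda_1),\dots,g(\lambda_{d-1})$.

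## 3 Information Retrieval via Eigenvalue Rigidity

Let $\hat\lambda_1\le\dots\le\hat\lambda_d$ be the eigenvalues of $\widehat{\boldsymbol\Sigma}=n^{-1}\sum_j\mathbf y_j\mathbf y_j^T$. We parametrize the sample size and the subspace dimension $k$ by

$$\min\{n,d^2\}=d^{1+\tau+o(1)},\quad 0<\tau\le1,\qquad k=d^{\kappa+o(1)},\quad 0\le\kappa<1.\tag{3.1}$$

For a small fixed $\epsilon>0$, set

$$\eta=d^{\epsilon}\max\{d/n,1/d\},\qquad h=d^{-\epsilon^2},\qquad p=\lceil2/\epsilon^2\rceil .$$

Let $\mathcal T=\eta\mathbb Z\cap[\hat\lambda_{\lceil\epsilon d\rceil},\hat\lambda_{\lfloor(1-\epsilon)d\rfloor}]$. For $t\in\mathcal T$, define

$$F_t(y)=\sum_{j=1}^d\frac{y}{(\hat\lambda_j-t)^2+y^2},\qquad T(t)=\int_\eta^h\big(F_t(y)-P_t(y)\big)dy,\tag{3.2}$$

where $P_t$ is the polynomial of degree less than $p$ that interpolates $F_t$ at $h,2h,\dots,ph$. Subtracting $P_t$ removes the smooth spectral density, so $f$ need not be estimated.

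**Lemma 1.** Suppose that Assumptions 1 and 2 and (3.1) hold, and that $\epsilon$ is small enough. Write $w_t=w(t+\mathrm i\eta)$. For large $d$, with probability at least $1-d^{-6}$,

$$\max_{t\in\mathcal T}\Big|T(t)-\log\frac1{|E-w_t|}+H(w_t)\Big|\le5\epsilon\log d.\tag{3.3}$$

**Remark 1.** The hidden eigenvalue raises the score near $g(E)$ by about $\log(1/\eta)$. The noise $H(w_t)$ behaves like a Gaussian variable with variance $\log(1/\eta)$. One therefore expects a fraction $\eta^{1/2}$ of the grid to outscore the true location.

## 4 Principal Subspace Estimation of a Hidden Component

**Algorithm 1: Selection of sample eigenvectors by score**

1. Compute $T(t)$ for all $t\in\mathcal T$.
2. Keep the $N=\lceil d^{\sqrt\epsilon}\max\{1,\min\{k/(d\eta),\eta^{-1/2}\}\}\rceil$ grid points with the largest scores.
3. Collect the eigenvectors of $\widehat{\boldsymbol\Sigma}$ whose eigenvalues lie within $2\eta$ of a kept point. If there are more than $k$, retain $k$ of them uniformly at random.
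4. Output the orthogonal projection $\widehat{\boldsymbol\Pi}$ onto their span.

Its performance is governed by the exponent

$$\gamma(\kappa,\tau)=\begin{cases}0,&\kappa\ge1-\tau/2,\\ \big(\sqrt{1-\kappa}-\sqrt{\tau/2}\big)^2,&1-\tau\le\kappa\le1-\tau/2,\\ 1-\kappa-(\sqrt2-\tfrac12)\tau,&\kappa\le1-\tau.\end{cases}\tag{4.1}$$

Equivalently,

$$\gamma=\frac{\tau b^2}2+(1-\tau-\kappa)_+,\qquad b=\Big(\sqrt{2\min\{1,(1-\kappa)/\tau\}}-1\Big)_+ .\tag{4.2}$$

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 and (3.1) hold. For every sufficiently small $\epsilon>0$ and all large $d$,*

$$\inf_{\theta\in\Theta,\,\mathbf u}\mathbb E\|\widehat{\boldsymbol\Pi}\mathbf u\|^2\ge d^{-\gamma(\kappa,\tau)-2\sqrt\epsilon}.$$

*If moreover $\kappa>1-\tau/2$, then $\mathbb E\|\widehat{\boldsymbol\Pi}\mathbf u\|^2\ge1-\theta^{-2}-o(1)$, uniformly in $\theta$ and $\mathbf u$.*

**Remark 2.** Under the same assumptions, the $k$ leading sample eigenvectors capture a vanishing share of $\mathbf u$. This follows from (B.2) and Lemma 5(ii) in the supplement.

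## 5 Minimax Lower Bound

Define

$$\mathcal C(k,n)=\sup_{\boldsymbol\Pi}\ \inf_{\theta\in\Theta,\,\mathbf u}\mathbb E\|\boldsymbol\Pi\mathbf u\|^2 .$$

The supremum runs over all orthogonal projections of rank at most $k$ computed from the samples. They may be randomized and may depend on $f$ and $\Theta$.

**Theorem 5.1.** *Suppose that Assumptions 1 and 2 and (3.1) hold. Then*

$$\mathcal C(k,n)\le d^{-\gamma(\kappa,\tau)+o(1)}\qquad\text{and}\qquad\mathcal C(k,n)\le\min_{\theta\in\Theta}(1-\theta^{-2})+o(1).$$

*The bounds with $\tau=1$ remain valid if $\boldsymbol\Sigma$ is observed exactly.*

Letting $\epsilon\to0$ in Theorem 4.1 gives the main result.

**Corollary 5.2.** *Under the same assumptions, $\mathcal C(k,n)=d^{-\gamma(\kappa,\tau)+o(1)}$. In particular,*

$$\mathcal C(1,n)=d^{-1+o(1)}\min\{n/d,\,d\}^{\sqrt2-1/2}.\tag{5.1}$$

*Moreover, $\mathcal C(k,n)\to0$ if $\kappa<1-\tau/2$, and $\mathcal C(k,n)\to\min_\Theta(1-\theta^{-2})$ if $\kappa>1-\tau/2$.*

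**Remark 3.** For the loss $\|\hat{\mathbf u}\hat{\mathbf u}^T-\mathbf u\mathbf u^T\|_F^2$, the minimax risk equals $2-2\mathcal C(1,n)$. It tends to its maximal value 2 for every sample size, so the sign condition cannot simply be dropped from guarantees for this loss. Nevertheless, a random guess has squared correlation $1/d$, while $d^2$ samples give $d^{-(3/2-\sqrt2)+o(1)}\approx d^{-0.086}$.

**Remark 4.** The error bound of Zhou, Li and Zhou (2021, Remark 4) stops improving at $n\asymp d$. For a hidden component, polynomial improvement starts at $n=d$ and can continue until $n=d^2$.

## 6 Conclusion

We found the minimax exponents for estimating a principal component that a diffusion filter has folded into the bulk. The results are for rank one and GOE noise, and the rates are exact up to factors $d^{o(1)}$. They do not cover filters for which $f^2$ folds the noise spectrum onto itself, such as $x+x^2/\beta$ with no intercept. That case, and the case of random graph noise, are left open.

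# Supplementary Material

## A Changes of Variables for the Noise Eigenvalues

Put $\eta_0=L^3/d$ and $r_0=1/(dL^3)$, and define

$$\mathcal Z=\{x+\mathrm iy:x\in J,\ \eta_0\le y\le1\},\qquad K(z,z')=-\log|z-\overline{z'}| .$$

For $\lambda\in\mathcal R_4$, integration by parts gives

$$\Big|\frac1d\sum_i\phi(\lambda_i)-\int\phi\rho\Big|\lesssim\frac Ld\Big(\sup_{[-3,3]}|\phi|+\int_{-3}^3|\phi'|\Big).\tag{A.1}$$

Hence, on $\mathcal Z$, we have $|s-m|\lesssim L/(dy)$, $|s'-m'|\lesssim L/(dy^2)$ and $|s|\lesssim1$. Also, every gap of $\lambda$ that meets $J$ has length $O(L/d)$, and an interval of length $a$ contains $O(da+L)$ points.

The next lemma uses the change-of-variables method of Johansson (1998); see also Bekerman, Leblé and Serfaty (2018). Laplace transform estimates like (A.4) appear in Bourgade, Lopatto and Zeitouni (2025). We give a proof because we need the map itself.

**Lemma 2.** Take a bounded number of points $z_j\in\mathcal Z$ and bounded real numbers $c_j$. Put $V=\sum_{i,j}c_ic_jK(z_i,z_j)$. There is a diffeomorphism $\Phi$ of $\mathbb R^{d-1}$ such that $\Phi^{\pm1}(\mathcal R_l)\subset\mathcal R_{l+1}$ for $l\le3$ and, for $\lambda\in\mathcal R_3$ and $z'\in\mathcal Z$,

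$$H_{\Phi\lambda}(z')=H_\lambda(z')+\sum_jc_jK(z_j,z')+O(1),\tag{A.2}$$

$$\mu(\Phi\lambda)\operatorname{Jac}\Phi(\lambda)=\mu(\lambda)\exp\Big\{-\sum_jc_jH_\lambda(z_j)-\frac V2+O(1)\Big\}.\tag{A.3}$$

Consequently,

$$\int_{\mathcal R_2}e^{\sum_jc_jH(z_j)}d\mu\lesssim e^{V/2}.\tag{A.4}$$

*Proof.* Let $e_\zeta(x)=(x-\zeta)^{-1}$ and $B(\zeta)=m(\zeta)+\zeta/2=\frac12\sqrt{\zeta^2-4}$. On $\mathcal Z$ we have $|B|\asymp1$ and $B=\mathrm i\operatorname{Im}m+O(\operatorname{Im}\zeta)$. Define

$$\psi_z(x)=-\operatorname{Im}\int_{\operatorname{Im}z}^1\frac{e_\zeta(x)}{B(\zeta)}\,dy,\qquad\zeta=\operatorname{Re}z+\mathrm iy,\tag{A.5}$$

and $\psi=\sum_jc_j\psi_{z_j}$. Let $\Phi$ be the time-one map of $\dot\lambda_i=\psi(\lambda_i)/d$. Since $|\psi|\lesssim\log d$, a trajectory started in $\mathcal R_l$ stays in $\mathcal R_{l+1}$ for times in $[-1,1]$.

Along the flow, $X(z')$ has derivative $d^{-1}\sum_i(\psi\operatorname{Re}e_{z'})(\lambda_i)$. By (A.1), this is $\int\psi\operatorname{Re}e_{z'}\,\rho$ up to an error $O(L\log d/(d\eta_0))=O(1)$. As $m$ is Lipschitz on $\mathcal Z$,

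$$\int e_\zeta\operatorname{Re}e_{z'}\,\rho=\frac{m(\zeta)-m(z')}{2(\zeta-z')}+\frac{m(\zeta)-\overline{m(z')}}{2(\zeta-\overline{z'})}=\frac{B(\zeta)}{\zeta-\overline{z'}}+O(1).$$

Integration in $y$ gives $\int\psi_z\operatorname{Re}e_{z'}\,\rho=K(z,z')+O(1)$. Since $K(z,\operatorname{Re}z'+\mathrm i)=O(1)$, the derivative of $H(z')$ is $\sum_jc_jK(z_j,z')+O(1)$. This proves (A.2).

The logarithm of the density times the Jacobian has derivative

$$\mathcal A\psi=\frac1d\sum_{i<j}\frac{\psi(\lambda_i)-\psi(\lambda_j)}{\lambda_i-\lambda_j}+\frac1d\sum_i\psi'(\lambda_i)-\frac12\sum_i\lambda_i\psi(\lambda_i).$$

A direct computation and the equation $m^2+\zeta m+1=0$ give

$$\mathcal Ae_\zeta=-\frac d2(s^2+\zeta s+1)+\frac{1-s'}2=-dB(\zeta)(s-m)+O\Big(1+\frac{L^2}{dy^2}\Big).$$

Because $\partial_yX(x+\mathrm iy)=d\operatorname{Im}(s-m)$, it follows that $\mathcal A\psi_z=-H(z)+O(1)$. At time $t$ we therefore have $\mathcal A\psi=-\sum_jc_jH_\lambda(z_j)-tV+O(1)$, and integration proves (A.3). For (A.4), change variables by $\Phi$ and apply (A.2) and (A.3). ∎

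**Lemma 3.** Fix $0\le b<1$. For deterministic $E\in J$, let $Q=\sum_i\log_+(r_0/|\lambda_i-E|)$. Uniformly in $E$, w.o.p. under $\mu$,

$$X(E)\ge H(E+\mathrm i\eta_0)-Q-3D.\tag{A.6}$$

Moreover, $\mu\{X(E)\le-b\log d\}\preceq d^{-b^2/2}$.

*Proof.* By Proposition 2.1(b), the $L^q$ norms of $X(E+\mathrm i\eta_0)-X(E+\mathrm ir_0)$ and of $dr_0\operatorname{Im}s(E+\mathrm ir_0)$ are $O(\sqrt q\log L)$. Taking $q=(\log d)^{1.05}$ shows that w.o.p. both are at most $D$ in absolute value. The same holds for $X(E+\mathrm i)$, by parts (a) and (c).

Apply the inequality $\frac12\log(1+t^2)\le\log_+t+t^2/(1+t^2)$ with $t=r_0/|\lambda_i-E|$ and sum over $i$. This gives

$$X(E)\ge X(E+\mathrm ir_0)-Q-dr_0\operatorname{Im}s(E+\mathrm ir_0),$$

and (A.6) follows.

Next, let $\Gamma$ be the increasing bijection of $\mathbb R$ that fixes $E$ and has the following form:

- For $|x-E|<r_0$, its derivative is $(r_0/|x-E|)^b$.
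- For $r_0<|x-E|<1/d$, its derivative is a constant $1-\delta$.
- For $|x-E|\ge1/d$, it is the identity.

As $b<1$, we have $\delta=O(dr_0)$ and $|\Gamma(x)-x|\lesssim r_0$. Apply $\Gamma$ to each coordinate of $\lambda\in\mathcal R_1$. Only $O(L)$ points move, and the image lies in $\mathcal R_2$.

Each affected factor $|\lambda_i-\lambda_j|$ is multiplied by at least $1-Cr_0\min\{d,|\lambda_i-\lambda_j|^{-1}\}$. These losses sum to $O(L^2dr_0)=o(1)$. The logarithm of the Gaussian weight and the value $H(E+\mathrm i\eta_0)$ change by $o(1)$. The Jacobian is at least $(1-o(1))e^{bQ}$. Hence, by (A.4),

$$\int_{\mathcal R_1}e^{bQ-bH(E+\mathrm i\eta_0)}d\mu\le2\int_{\mathcal R_2}e^{-bH(E+\mathrm i\eta_0)}d\mu\lesssim d^{b^2/2}.$$

Markov's inequality and (A.6) finish the proof. ∎

## B Decoupling the Outlier

From now on $\mathbf u$ is uniform on the sphere. This is a legitimate prior for Theorem 5.1. It loses nothing in Lemma 1 and Theorem 4.1, because the model and the estimator are rotation equivariant.

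Let $\lambda_0$ be the extreme eigenvalue of $\mathbf A$ on the side of $\theta$, and list the others in random order. Let $\mathbf O=(\mathbf u_0,\dots,\mathbf u_{d-1})$ be the eigenvectors, with random signs. Write $\mathbf O^T\mathbf u=(v_0,v')$. By rotation invariance, $\mathbf O$ is Haar distributed and independent of $(\lambda_0,\lambda,v_0,v')$.

**Lemma 4.** There is a probability density $\varphi_\theta(x)\lesssim\sqrt d\,e^{-d(x-\bar\theta)^2/4}$ such that, uniformly over $\theta\in\Theta$ and Borel sets $\mathcal B$,

$$(\varphi_\theta\otimes\mu)(\mathcal B)\preceq\mathbb P\{(\lambda_0,\lambda)\in\mathcal B\}\preceq(\varphi_\theta\otimes\mu)(\mathcal B).\tag{B.1}$$

W.o.p. $v_0^2=1-\theta^{-2}+o(1)$. Every estimator $\boldsymbol\Pi$ of rank at most $k$, even one that is given $\mathbf A$, satisfies

$$\mathbb E\|\boldsymbol\Pi\mathbf u\|^2\le\mathbb E\big[v_0^2\|\boldsymbol\Pi\mathbf u_0\|^2\big]+2Lk/d.\tag{B.2}$$

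*Proof.* Choose a small $c$ so that $I_\theta=[\bar\theta-c,\bar\theta+c]$ is at distance at least $2c$ from $[-2,2]$. On $I_\theta$, set

$$\varphi_\theta(x)\propto\exp\Big\{d\Big(\frac12\int\log|x-y|\rho(y)dy-\frac{x^2}4+\frac{\theta x}2\Big)\Big\}.$$

The function in parentheses is stationary at $\bar\theta$, because $m(\bar\theta)=-1/\theta$. Its second derivative lies in $[-C,-1/2]$. This gives the bound on $\varphi_\theta$.

Define a law $\widetilde{\mathbb P}$ as follows. Draw $(\lambda_0,\lambda)\sim\varphi_\theta\otimes\mu$. Then let the $v_i$, $i\ge1$, be independent centred Gaussians with variances $1/|d\theta(\lambda_0-\lambda_i)|$. Consider the event

$$\mathcal H=\Big\{\lambda_0\in I_\theta,\ \max_{i\ge1}|\lambda_i|\le2+c,\ \big|\|v'\|^2-\theta^{-2}\big|\le1/L\Big\}.$$

It holds w.o.p. under $\widetilde{\mathbb P}$, by Proposition 2.1(a) and Bernstein's inequality.

It also holds w.o.p. under $\mathbb P$. Indeed, rigidity for $\mathbf S_0$ and concentration on the sphere give $\mathbf u^T(\mathbf S_0-z)^{-1}\mathbf u=m(z)+O(d^{-1/3})$ on a complex neighbourhood of $I_\theta$. The claim then follows from interlacing, the value $m'(\bar\theta)=(\theta^2-1)^{-1}$, and the identities

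$$1+\theta\mathbf u^T(\mathbf S_0-\lambda_0)^{-1}\mathbf u=0,\qquad v_0^{-2}=\theta^2\mathbf u^T(\mathbf S_0-\lambda_0)^{-2}\mathbf u .$$

The density of $(\mathbf A,\mathbf u)$ is proportional to $\exp\{-d\operatorname{tr}\mathbf A^2/4+d\theta\,\mathbf u^T\mathbf A\mathbf u/2\}$, and $\mathbf u^T\mathbf A\mathbf u=\lambda_0-\sum_{i\ge1}(\lambda_0-\lambda_i)v_i^2$. By Weyl's integration formula, the two laws of $(\lambda_0,\lambda,v')$ satisfy, on $\mathcal H$,

$$\frac{d\mathbb P}{d\widetilde{\mathbb P}}=c_d\,e^{X(\lambda_0)/2}(1-\|v'\|^2)^{-1/2}$$

for a constant $c_d$. By Proposition 2.1(c), $1_{\mathcal H}X(\lambda_0)$ has bounded sub-Gaussian norm under $\widetilde{\mathbb P}$. So $c_d\asymp1$, and the ratio has a bounded second moment on $\mathcal H$.

By Cauchy–Schwarz, events negligible under $\widetilde{\mathbb P}$ are negligible under $\mathbb P$. In particular, $|X(\lambda_0)|\le D$ and $\max_{i\ge1}v_i^2\le L/d$ hold w.o.p. under both laws. The first bound proves (B.1).

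Finally, the signs of the $v_i$ are independent and uniform given $\mathbf A$, $\mathbf O$ and the $|v_i|$. Thus $\mathbb E\|\boldsymbol\Pi\mathbf u\|^2=\sum_i\mathbb E[v_i^2\|\boldsymbol\Pi\mathbf u_i\|^2]$, which gives (B.2). ∎

## C Proof of Lemma 1

We first pass from population to sample eigenvalues. The method is Gaussian integration by parts with the Poincaré inequality, as in Pastur and Shcherbina (2011). Let $\mathbf G(z)=(\widehat{\boldsymbol\Sigma}-z)^{-1}$, and let $\eta$ be as in Section 3.

**Lemma 5.** Condition on $\mathbf A$, and suppose that $\lambda\in\mathcal R_2$ and $E\in J$. The following hold uniformly over such $\mathbf A$.

(i) There is a deterministic function $M_d$, analytic and uniformly bounded on a fixed neighbourhood of $g(J)$, with the following property. W.o.p., for all $z=t+\mathrm iy$ with $t\in g(J)$ and $\eta\le y\le c$,

$$\operatorname{tr}\mathbf G(z)=dM_d(z)+w'(z)\Big[d(s-m)(w(z))+\frac1{E-w(z)}\Big]+O\Big(L+\frac1{Ly}\Big).\tag{C.1}$$

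In particular, each interval $[t-2\eta,t+2\eta]$ contains $O(d\eta)$ sample eigenvalues.

(ii) The projection of $\mathbf u_0$ onto the sample eigenvectors with $|\hat\lambda_j-g(E)|>\eta$ has expected squared norm $o(1)$.

*Proof.* The function $(g(x)-z)^{-1}-w'(z)/(x-w(z))$ is analytic and bounded for $x$ near $[-2,2]$ and $z$ near $g([-2,2])$. So (A.1) gives

$$\operatorname{tr}(\boldsymbol\Sigma-z)^{-1}=dM(z)+\Delta(z),\qquad M(z)=\int\frac{\rho(x)\,dx}{g(x)-z},$$

where $\Delta$ equals the second term of (C.1) up to $O(L)$. We have $|\Delta|\lesssim L/y$ and $|\Delta'|\lesssim L/y^2$. The function $M$ continues analytically across $g(J)$, because $m$ continues across $J$.

For $y\ge\eta$, note that

$$d/(ny)\le d^{-\epsilon},\qquad ny^2\ge d^{2\epsilon}.\tag{C.2}$$

Put $\alpha=(d+z\,\mathbb E\operatorname{tr}\mathbf G)/n$. Suppose for now that $|\mathbb E\operatorname{tr}\mathbf G|\le C_1d$. Then $|\alpha|\lesssim d/n=o(y)$, so $\mathbf R=((1-\alpha)\boldsymbol\Sigma-z)^{-1}$ has norm at most $2/y$.

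Gaussian integration by parts gives

$$\mathbb E[\widehat{\boldsymbol\Sigma}\mathbf G]=\boldsymbol\Sigma\,\mathbb E\big[\mathbf G-n^{-1}\widehat{\boldsymbol\Sigma}\mathbf G^2-n^{-1}\operatorname{tr}(\widehat{\boldsymbol\Sigma}\mathbf G)\mathbf G\big].$$

Since $\widehat{\boldsymbol\Sigma}\mathbf G=\mathbf I+z\mathbf G$, this rearranges to

$$\mathbb E\mathbf G=\mathbf R+\frac1n\mathbf R\boldsymbol\Sigma\,\mathbb E[\widehat{\boldsymbol\Sigma}\mathbf G^2]+\frac zn\mathbf R\boldsymbol\Sigma\,\mathbb E\big[(\operatorname{tr}\mathbf G-\mathbb E\operatorname{tr}\mathbf G)\mathbf G\big].\tag{C.3}$$

For a deterministic matrix $\mathbf B$, the gradient with respect to the inputs $\mathbf x_j$ satisfies

$$\|\nabla\operatorname{tr}\mathbf B\mathbf G\|^2\lesssim\frac{\|\mathbf B\|_{op}^2}n\|\mathbf G\|_F^2\,\|\mathbf G\widehat{\boldsymbol\Sigma}^{1/2}\|_{op}^2\lesssim\frac{\|\mathbf B\|_{op}^2\operatorname{Im}\operatorname{tr}\mathbf G}{ny^3}.\tag{C.4}$$

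Take the trace of (C.3). The nuclear norm of $\widehat{\boldsymbol\Sigma}\mathbf G^2$ is $O(d+\|\mathbf G\|_F^2)$, so the second term is $O(d/(ny^2))$. By (C.4) and the Poincaré inequality, the third is $O(d/(n^2y^4))$. Expanding $\Delta$ in $\operatorname{tr}\mathbf R$, we obtain

$$\mathbb E\operatorname{tr}\mathbf G=\frac d{1-\alpha}M\Big(\frac z{1-\alpha}\Big)+\Delta(z)+O\Big(\frac{Ld}{ny^2}\Big).\tag{C.5}$$

The right side has modulus at most $(\sup|M|+o(1))d$. Take $C_1>2\max\{\sup|M|,1/c\}$. The provisional bound holds trivially at $y=c$, and by continuity it then holds down to $y=\eta$.

The map

$$\omega\mapsto\frac1{1-a}M\Big(\frac z{1-a}\Big),\qquad a=\frac dn(1+z\omega),$$

is a contraction of the disc $\{|\omega|\le C_1\}$ with constant $O(d/n)$. Its fixed point $M_d(z)$ is analytic and bounded on a fixed neighbourhood of $g(J)$. Subtracting the fixed point equation from (C.5) gives first $|\mathbb E\operatorname{tr}\mathbf G-dM_d|\lesssim L/y$, and then

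$$\mathbb E\operatorname{tr}\mathbf G=dM_d+\Delta+O\big(Ld/(ny^2)\big).$$

Let $\delta_q=\|\operatorname{tr}\mathbf G-\mathbb E\operatorname{tr}\mathbf G\|_{L^q}$. The $L^q$ Poincaré inequality and (C.4) give $\delta_q^2\le C_q(d+\delta_q)/(ny^3)$. By (C.2), $\delta_q\le C_q'd^{-\epsilon/2}/y$. Markov's inequality and a polynomial net in $z$ prove (C.1). The eigenvalue count follows from $\operatorname{Im}\operatorname{tr}\mathbf G(t+\mathrm i\eta)\lesssim d$.

For (ii), take $z=g(E)+\mathrm i\eta$. Then $\mathbf R\mathbf u_0=(1+o(1))(\mathrm i/\eta)\mathbf u_0$. In the $\mathbf u_0$ entry of (C.3), the last two terms are smaller than the first by a factor $O(1/(n\eta^2))$. Writing $\hat{\mathbf u}_j$ for the sample eigenvectors, we get

$$\mathbb E\sum_j\frac{\eta^2\langle\mathbf u_0,\hat{\mathbf u}_j\rangle^2}{(\hat\lambda_j-g(E))^2+\eta^2}=\eta\operatorname{Im}\mathbb E\,\mathbf u_0^T\mathbf G\mathbf u_0\to1 .$$

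The weights multiplying $\langle\mathbf u_0,\hat{\mathbf u}_j\rangle^2$ are at most 1, and at most $1/2$ when $|\hat\lambda_j-g(E)|>\eta$. This proves (ii). ∎

*Proof of Lemma 1.* W.o.p. $\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{op}\lesssim\sqrt{d/n}=o(1)$. By Weyl's inequality and rigidity, for small $\epsilon$ and a suitable $J$, two things hold w.o.p. The grid $\mathcal T$ is contained in the deterministic grid $\mathcal T_0=\eta\mathbb Z\cap g(J)$, and it contains the grid point nearest to $g(E)$. By (B.1), we may bound probabilities concerning $\lambda$ under $\mu$.

Insert (C.1) into (3.2), noting that $F_t(y)=\operatorname{Im}\operatorname{tr}\mathbf G(t+\mathrm iy)$. There are four contributions.

- The term $dM_d$ minus its interpolant contributes $O(dh^p)=o(1)$.
- The remaining terms are w.o.p. $O(D/h)$ at all interpolation nodes, by Proposition 2.1(b). Their interpolant contributes $O(D)$.
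- The error term in (C.1) integrates to $o(1)$.
- The imaginary part of the second term is the $y$-derivative of $X(w(t+\mathrm iy))+\log|E-w(t+\mathrm iy)|$.

By Proposition 2.1(c), $X$ and $H$ differ by $O(D)$ w.o.p. at all the endpoints. Hence

$$T(t)=-H(w_t)-\log|E-w_t|+H(w(t+\mathrm ih))+\log|E-w(t+\mathrm ih)|+O(D).$$

The last logarithm is at most $\epsilon^2\log d+O(1)$ in absolute value. By (A.4) with coefficient $\pm4/\epsilon$, we have $|H(w(t+\mathrm ih))|\le4\epsilon\log d$ outside an event of $\mu$-probability $O(d^{-8})$. A union bound over the $O(d)$ points of $\mathcal T_0$ completes the proof. ∎

## D Proof of Theorem 4.1

Take $b$ from (4.2). Put $a=1+b\in[1,\sqrt2]$ and $\ell=\log(1/\eta)=(\tau-\epsilon+o(1))\log d$. We first work under $\varphi_\theta\otimes\mu$ and condition on $E$. Let $t_*$ be the grid point nearest to $g(E)$, and let $z_*=w_{t_*}$. Then $-\log|E-w_t|=K(z_*,w_t)+O(1)$.

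**Step 1: a typical set.** We split into finitely many scales, as is usual for branching random walks. Let $\sigma$ range over the multiples of $1/\lceil1/\epsilon\rceil$ in $[0,1]$. Put $z_\sigma=\operatorname{Re}z_*+\mathrm i\eta^\sigma$ for $\sigma<1$, and $z_1=z_*$.

The *level* of $t\in\mathcal T_0$ is the largest $\sigma$ with $|t-t_*|\le\eta^\sigma$, or 0 if there is none. Level $\sigma$ has $O(\eta^{\sigma-1})$ points, and they satisfy

$$K(z_*,w_t)\le(\sigma+\epsilon)\ell+O(1),\qquad K(z_\sigma,w_t)=\sigma\ell+O(1).$$

So the increment $H(z_\sigma)-H(w_t)$ has $V=(1-\sigma)\ell+O(1)$ in Lemma 2.

Let $\mathcal B$ be the set of $\lambda\in\mathcal R_1$ such that, for every $\sigma$,

$$|H(z_\sigma)|\le\epsilon\ell,\qquad\sum_{t\text{ of level }\sigma}e^{a(H(z_\sigma)-H(w_t))}\le e^{(1-\sigma)(1+a^2/2)\ell+\epsilon\ell}.\tag{D.1}$$

By (A.4) and Markov's inequality, $\mu(\mathcal B^c)\le d^{-c}$ for some $c=c(\epsilon,\tau)>0$.

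**Step 2: a favourable deviation.** Let $\Phi$ be the map of Lemma 2 for the point $z_*$ and the coefficient $-b$. By (A.3),

$$\mu(\Phi\mathcal B)\gtrsim\eta^{b^2/2+\epsilon}.\tag{D.2}$$

Suppose that the bulk eigenvalues are $\Phi\lambda$ with $\lambda\in\mathcal B$, and that (3.3) holds. By (A.2),

$$|T(t)+H_\lambda(w_t)-aK(z_*,w_t)|\le5\epsilon\log d+O(1).$$

A point $t$ of level $\sigma$ with $T(t)\ge T(t_*)$ must therefore satisfy

$$H_\lambda(z_\sigma)-H_\lambda(w_t)\ge a(1-\sigma)\ell-14\epsilon\log d .$$

By (D.1), there are at most $\eta^{-(1-a^2/2)}d^{21\epsilon}$ such points in total. Since $\tau(1-a^2/2)=\min\{\tau/2,(\kappa+\tau-1)_+\}$, we have

$$N\ge d^{\tau(1-a^2/2)+\sqrt\epsilon-\epsilon-o(1)}.$$

For small $\epsilon$ this exceeds the number of competing points, so Algorithm 1 keeps $t_*$.

**Step 3: capturing $\mathbf u$.** We now return to the true law. By (B.1) and (D.2), the bulk eigenvalues lie in $\Phi\mathcal B$ with probability at least $d^{-\tau b^2/2-\epsilon-o(1)}$. This is much larger than the failure probability in Lemma 1. If $b=0$, then $\Phi$ is the identity, and (B.1) applied to the complement shows that the probability is $1-o(1)$.

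Given any such $\mathbf A$, Lemma 5(ii) applies. With conditional probability $1-o(1)$, all but $o(1)$ of the mass of $\mathbf u_0$ lies on sample eigenvalues within $2\eta$ of $t_*$. Let $\boldsymbol\Pi'$ be the projection before the random thinning in step 3 of Algorithm 1. When $t_*$ is kept as well, Lemma 4 gives

$$\|\boldsymbol\Pi'\mathbf u\|^2\ge\langle\mathbf u,\boldsymbol\Pi'\mathbf u_0\rangle^2\ge1-\theta^{-2}-o(1)$$

outside a negligible event.

By Lemma 5(i), w.o.p.

$$\operatorname{rank}\boldsymbol\Pi'\lesssim Nd\eta\lesssim d^{\sqrt\epsilon}\max\{d\eta,\min\{k,d\sqrt\eta\}\}.$$

Thinning multiplies the expected captured mass by

$$\min\{1,k/\operatorname{rank}\boldsymbol\Pi'\}\ge d^{-(1-\tau-\kappa)_+-\sqrt\epsilon-\epsilon-o(1)}.$$

Together with (4.2), this proves the first claim. If $\kappa>1-\tau/2$, then $b=0$, and for small $\epsilon$ we have $\operatorname{rank}\boldsymbol\Pi'\le k$. No thinning occurs, and the second claim follows. ∎

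## E Proof of Theorem 5.1

The second bound follows from (B.2), applied at the minimizing $\theta$. For the first bound we may assume $b>0$, since otherwise $\gamma=0$. By (4.2), we then have $b\le\sqrt2-1$ and

$$\tau(\tfrac12+b)+\kappa-1=-\gamma.\tag{E.1}$$

### E.1 Reduction to a Marked Spectrum

Let $\theta$ be uniform on a compact subinterval of $\Theta$ on which $g'(\bar\theta)\ne0$. The corresponding mixture of the densities $\varphi_\theta$ is bounded. Under this mixture, $E$ has a bounded density on some $J$, apart from a negligible event.

Fix an estimator $\boldsymbol\Pi$. For an increasing vector $\xi\in\mathbb R^d$, let

$$\pi_j(\xi)=\mathbb E\|\boldsymbol\Pi\mathbf O\mathbf e_j\|^2,$$

where $\mathbf O$ is Haar distributed and the data have covariance $\mathbf O\,g(\operatorname{diag}\xi)\,\mathbf O^T$. Then $0\le\pi_j\le1$ and $\sum_j\pi_j\le k$.

Let $\xi(E,\lambda)$ be the increasing rearrangement of $(E,\lambda)$, and let $\iota$ be the rank of $E$ in it. By Lemma 4,

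$$\mathbb E\|\boldsymbol\Pi\mathbf u\|^2\preceq\mathcal I+\frac kd,\qquad\mathcal I=\int_J\int_{\mathcal R_1}\pi_\iota(\xi(E,\lambda))\,d\mu(\lambda)\,dE .$$

By (E.1), $k/d\le d^{-\gamma+o(1)}$. It remains to bound $\mathcal I$.

Let $\nu(E,\lambda)$ be the joint density of the $d$ unordered eigenvalues of a GOE matrix. By Mehta's integral, the ratio of its normalizing constant to that of $\mu$ is

$$(2/d)^{d/2}\sqrt{2\pi}\,\frac{\Gamma(1+d/2)}{\Gamma(3/2)}\sim\sqrt{8\pi d}\,e^{-d/2}.$$

Since $\int\log|E-x|\rho(x)dx=E^2/4-1/2$ on $[-2,2]$, we get

$$\nu(E,\lambda)\asymp d^{-1/2}e^{X(E)}\mu(\lambda),\qquad E\in J.\tag{E.2}$$

The density $\nu$ is symmetric in its $d$ arguments. So under $\nu$, the rank $\iota$ is uniform and independent of $\xi$.

### E.2 The Case $\tau=1$

Split $\mathcal I$ according to whether $X(E)\le-b\log d$. Lemma 3 bounds the first part. On the second part, $\mu\lesssim d^{1/2+b}\nu$ by (E.2), and $\int\pi_\iota\,d\nu\le k/d$. Thus

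$$\mathcal I\preceq d^{-b^2/2}+d^{1/2+b}k/d=d^{-\gamma+o(1)}.$$

This argument does not use the sample size, so it also applies when $\boldsymbol\Sigma$ is observed.

### E.3 The Case $\tau<1$

Here we redefine $\eta=d/(nL^2)=d^{-\tau+o(1)}$ and $\ell=\log(1/\eta)$. If $\xi,\xi'\in[-2-c,2+c]^d$ and $n\|\xi-\xi'\|^2\le1$, then

$$\pi_j(\xi)\preceq\pi_j(\xi').\tag{E.3}$$

To see this, condition on $\mathbf O$ and recall that $g$ is Lipschitz and bounded below on this interval. Under $\xi$, the log-likelihood ratio of the two sample laws has mean $O(1)$. Its centred part is a weighted sum of independent centred $\chi_1^2$ variables. The weights are $O(n^{-1/2})$, and their squares sum to $O(1)$. By Bernstein's inequality, the log-likelihood ratio is at most $D$ w.o.p., which gives (E.3).

**Step 1: averaging within windows.** Enlarge $J$ slightly and partition it into intervals $I$ of length $\eta$. Let $R_I$ be the set of $j$ for which the $j/d$ quantile of $\rho$ is within $\eta$ of $I$. Put $\bar\pi_I=(d\eta)^{-1}\sum_{j\in R_I}\pi_j$. Then

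$$\bar\pi_I\lesssim\min\Big\{1,\frac k{d\eta}\Big\},\qquad\sum_I\bar\pi_I\lesssim\frac k{d\eta}.\tag{E.4}$$

Let $\lambda\in\mathcal R_1$ and $E,E'\in I$. The coordinates of $\xi(E,\lambda)-\xi(E',\lambda)$ have size $O(L/d)$, and their absolute values sum to at most $\eta$. The squared norm is therefore $O(\eta L/d)=o(1/n)$, and (E.3) applies. As $E$ ranges over $I$, the rank $\iota$ stays in $R_I$ and takes each value on a set of length $O(L/d)$. Hence

$$\int_I\pi_\iota(\xi(E,\lambda))\,dE\preceq\eta\,\bar\pi_I(\xi(E',\lambda)).$$

Average this over those $E'\in I$ at distance at least $r_0$ from every $\lambda_i$. They fill at least half of $I$. Renaming $E'$ as $E$ and using (A.6), we obtain

$$\mathcal I\preceq\sum_I\int_I\int_{\mathcal G_E}\bar\pi_I(\xi(E,\lambda))\,d\mu(\lambda)\,dE,\tag{E.5}$$

where

$$\mathcal G_E=\{\lambda\in\mathcal R_1:\ \min_i|\lambda_i-E|\ge r_0,\ X(E)\ge H(E+\mathrm i\eta_0)-3D\}.$$

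By (A.4) and (E.4), the part of (E.5) on which $H(E+\mathrm i\eta)\le-b\ell$ is at most

$$C\eta^{b^2/2}\min\{1,k/(d\eta)\}=d^{-\gamma+o(1)}.\tag{E.6}$$

**Step 2: opening a gap that the samples cannot see.** Fix $E$, and take $\lambda\in\mathcal G_E$ with $H(E+\mathrm i\eta)>-b\ell$. Let $\Phi_E$ be the map of Lemma 2 with coefficient $+1$ at $z_1=E+\mathrm i\eta_0$ and $-1$ at $z_2=E+\mathrm i\eta$. Then $V=\log(\eta/\eta_0)+O(1)$, and the velocity field is

$$\psi(x)=-\operatorname{Im}\int_{\eta_0}^{\eta}\frac{dy}{B(E+\mathrm iy)(x-E-\mathrm iy)} .$$

By Minkowski's inequality, at all times along the flow,

$$\Big(\sum_i\psi(\lambda_i)^2\Big)^{1/2}\lesssim\int_{\eta_0}^\eta\Big(\frac{d\operatorname{Im}s(E+\mathrm iy)}y\Big)^{1/2}dy\lesssim\sqrt{d\eta}.\tag{E.7}$$

So $\|\Phi_E\lambda-\lambda\|^2\lesssim\eta/d=o(1/n)$. Sorting does not increase Euclidean distance, and (E.3) gives

$$\bar\pi_I(\xi(E,\lambda))\preceq\bar\pi_I(\xi(E,\Phi_E\lambda)).\tag{E.8}$$

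We next follow $X(E)$ along the flow. We have $|\psi'|\lesssim1/\eta_0$. Also $\psi(E)=O(\eta)$, because $\operatorname{Re}B(E+\mathrm iy)=O(y)$. As $\eta\le r_0/\eta_0$, it follows that

$$|\psi(x)|\lesssim|x-E|/\eta_0\qquad\text{for }|x-E|\ge r_0/2 .$$

Each distance $|\lambda_i-E|$ therefore changes by a factor $1+O(L^{-3})$ and stays above $r_0/2$. The derivative of $X(E)-X(z_1)$ is

$$\frac1d\sum_i\frac{\psi(\lambda_i)}{\lambda_i-E}\cdot\frac{\eta_0^2}{|\lambda_i-z_1|^2}=O(\operatorname{Im}s(z_1))=O(1).$$

By (E.7), the derivative of $X(E+\mathrm i)$ is also $O(1)$. So $X(E)-H(z_1)$ changes by $O(1)$. By (A.2) and the definition of $\mathcal G_E$,

$$X_{\Phi_E\lambda}(E)\ge H_\lambda(z_1)+\log(\eta/\eta_0)-CD .$$

Combine this with (E.2) and (A.3). The fine-scale term $H_\lambda(z_1)$ cancels, leaving

$$\nu(E,\Phi_E\lambda)\operatorname{Jac}\Phi_E(\lambda)\ge e^{-CD}\Big(\frac\eta{d\eta_0}\Big)^{1/2}e^{H_\lambda(z_2)}\mu(\lambda)\ge e^{-C'D}\eta^{1/2+b}\mu(\lambda).\tag{E.9}$$

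**Step 3: exchangeability.** By (E.8), (E.9) and a change of variables for each $E$, the remaining part of (E.5) is

$$\preceq\eta^{-1/2-b}\sum_I\int_I\int_{\mathcal R_2}\bar\pi_I(\xi(E,\lambda))\,\nu(E,\lambda)\,d\lambda\,dE .$$

If $\lambda\in\mathcal R_2$, then $O(d\eta)$ coordinates of $\xi$ lie in $I$. Under $\nu$, given $\xi$, the point $E$ is a uniformly chosen coordinate. So the event $\{E\in I,\ \lambda\in\mathcal R_2\}$ has conditional probability $O(\eta)$.

By (E.4), the last display is $O(\eta^{-1/2-b}k/d)$, which equals $d^{-\gamma+o(1)}$ by (E.1). Together with (E.6), this gives $\mathcal I\le d^{-\gamma+o(1)}$. All bounds are uniform over $\boldsymbol\Pi$, and the theorem follows. ∎
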